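# An exponential lower bound and a square-root error law for price-based coordination of flexible loads by power swaps

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper determines the worst-case exponents for the speed and the robustness of the power-swap scheme of De Paola, Angeli and Strbac. In that scheme, each flexible device in turn shifts power between the two time slots that maximize the product of price gap, scheduled power and headroom. Errors are measured relative to the total rated power, over a horizon of $T$ slots. We prove that $O(T^8/\varepsilon)$ passes bring the demand of any population within $\varepsilon$ of the Wardrop equilibrium, and that signal errors of size $\delta$ add $O(T^9\sqrt\delta)$ to this distance. Two examples show that the exponents of $\varepsilon$ and $\delta$ cannot be improved in bounds that are polynomial in $T$. First, a single device reacting to a forecast change in one slot can need $2^{\Omega(T)}$ swaps to reach accuracy $2^{-O(T\log T)}$. It can also need $\varepsilon^{-1+\eta}$ swaps, for any $\eta>0$, on a horizon polylogarithmic in $1/\varepsilon$. Second, identical devices on three slots, suitably initialized, cycle forever at distance $\sqrt\delta/3$ when the signal is rounded to a small resolution $\delta$. If power and headroom are raised to an exponent $\alpha\in(0,1]$, the sharp laws become $\varepsilon^{-\alpha}$ and $\delta^{1/(1+\alpha)}$.**

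## I. Introduction

Electric vehicles and other deferrable loads can lower generation costs, provided that they do not all respond to the same low price. Distributed coordination is therefore usually iterative: the operator announces a signal, the devices revise their schedules, and the signal is updated [4], [5]. The usefulness of such a scheme depends on how often each device must be contacted and on how accurate the signal must be.

We study both questions for the scheme of De Paola, Angeli and Strbac [1]; related schemes appear in [2], [3]. Each device ranks its possible power swaps by a product of three factors: the price gap, the power scheduled in the expensive slot and the headroom in the cheap one. It is proved in [1] that all solutions approach the set of Wardrop equilibria, but no rate is given. The proposed implementation assumes finite termination [1, Remark 2], and a simulation with two million vehicles settles after two passes. We know of no published rate, lower bound or error gain for this scheme.

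Results on neighbouring algorithms suggest fast convergence. For one device, the scheme is two-coordinate descent on a quadratic with identity Hessian. Rules that weight the gradient gap by the available slack have $O(1/\varepsilon)$ guarantees on convex quadratics [6], [7]. Several other pair rules converge linearly under strict convexity or growth conditions [8]–[10], as do projection methods on sums of base polytopes [11]. The slow examples of coordinate descent in [12], [13] use ill-conditioned or singular Hessians. For averaging with quantized data, the residual error is proportional to the quantization step [14], [15]. Chazelle [16] constructs very long averaging sequences by recursion, but there an adversary chooses the pairs.

This paper shows that the scheme of [1] behaves differently. Its own greedy rule can be forced into a recursion of Chazelle's type, whatever the tie-breaking. This gives an exponential lower bound in the spirit of Klee and Minty [17], although the cost is perfectly conditioned. The same rule turns a signal resolution $\delta$ into a permanent error of order $\sqrt\delta$. One upper bound, independent of the number of devices, matches both exponents. It also identifies a small change to the rule that removes both effects.

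Section II recalls the market model and Section III defines the scheme. Section IV presents the upper bound and the two examples, and Section V discusses their consequences for implementation. The main proofs are in the Appendices.

## II. Flexible Demand and Market Equilibrium

We use the model of [1], with slots of unit length. Devices $j\in\mathscr N=\{1,\dots,N\}$ are scheduled over $\mathscr T=\{1,\dots,T\}$, with $T\ge2$. Device $j$ has rated power $P_j>0$, energy requirement $E_j$ and availability interval $\mathscr A_j\subseteq\mathscr T$. Its feasible set is

$$\mathscr U_j=\Big\{u_j\in\mathbb R^T:\ \sum_t u_{j,t}=E_j,\quad 0\le u_{j,t}\le P_j\mathbb 1_{\mathscr A_j}(t)\Big\}.\tag{1}$$

Given the inflexible demand $d$, the total demand is $D_t(u)=d_t+\sum_j u_{j,t}$.

*Assumption 1:* Each $\mathscr U_j$ is nonempty, and the price in slot $t$ is $\Pi(D_t)$ for a strictly increasing function $\Pi$.

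*Definition 1:* A feasible $u^*$ is a Wardrop equilibrium if each $u_j^*$ minimizes $\sum_t\Pi(D_t(u^*))u_{j,t}$ over $\mathscr U_j$.

By [1, Proposition 1], $u^*$ is an equilibrium if and only if no device $j$ has slots $a,b\in\mathscr A_j$ with

$$D_a(u^*)>D_b(u^*),\qquad u^*_{j,a}>0,\qquad u^*_{j,b}<P_j.\tag{2}$$

Any minimizer of $\sum_tD_t^2$ passes this test, so equilibria exist.

Write $D(A)=\sum_{t\in A}D_t$, and let $S_i(D)$ be the sum of the $i$ largest entries of $D$. The first claim below is the majorization property behind [1, Theorem 2]; see also [18].

*Proposition 1:* Let $D^*$ be an equilibrium demand and $D$ a feasible demand. Put $\ell_i=S_i(D)-S_i(D^*)$ for $0\le i\le T$, and $L=\max_i\ell_i$. Then

$$\ell_i\ge0\quad\forall i,\qquad \|D-D^*\|_\infty\le L.\tag{3}$$

In particular, all equilibria have the same demand.

*Proof:* Let $A$ have the form $\{D^*>\theta\}$ or $\{D^*\ge\theta\}$. At equilibrium, each device either has no power in $A$ or is saturated on $\mathscr A_j\setminus A$. In both cases its consumption in $A$ is minimal, so $D(A)\ge D^*(A)$. The sequence $S_i(D)$ is concave in $i$, while $S_i(D^*)$ is affine between consecutive values of $|A|$. Hence $\ell_i\ge0$.

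Now fix $t$ and take $\theta=D_t^*$. The sets $\{D^*>\theta\}\cup\{t\}$ and $\{D^*\ge\theta\}\setminus\{t\}$ consist of largest entries of $D^*$. On each of them, the sum of $D-D^*$ is therefore at most $L$. Together with $D(A)\ge D^*(A)$, this gives $|D_t-\theta|\le L$. If $D$ is also an equilibrium demand, exchanging roles gives $L=0$. ∎

## III. The Swap Scheme and its Error Measure

Let $Q=\sum_jP_j$. The distance from equilibrium is measured by

$$e(u)=\|D(u)-D^*\|_\infty/Q,\tag{4}$$

which lies in $[0,1]$. As in the dynamical system of [1], the broadcast signal is expressed in units of demand.

*Definition 2:* Fix $\alpha\in(0,1]$ and $\delta\ge0$. In an *update*, device $j$ receives a signal $p$ with $\|p-D(u)\|_\infty\le\delta Q$. It selects any pair $(a,b)\in\mathscr A_j\times\mathscr A_j$ that maximizes

$$\gamma_\alpha(a,b)=(p_a-p_b)\left[\frac{u_{j,a}}{P_j}\Big(1-\frac{u_{j,b}}{P_j}\Big)\right]^\alpha.\tag{5}$$

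It then moves the power

$$\Delta=\min\Big\{u_{j,a},\ P_j-u_{j,b},\ \tfrac12\max(p_a-p_b,0)\Big\}\tag{6}$$

from the *source* $a$ to the *sink* $b$. In a *pass*, devices $1,\dots,N$ are updated in turn. A *solution* is any resulting sequence $u(0),u(1),\dots$ of feasible schedules, indexed by passes.

For $\alpha=1$ and $\delta=0$, this is exactly the system in [1, (14)–(19)].

## IV. Limits on Speed and Robustness

### A. A Guarantee for Every Population

*Theorem 1:* Under Assumption 1, let $\alpha,\varepsilon\in(0,1]$ and $\delta\ge0$. Every solution satisfies

$$e(u(k))\le\varepsilon+10^3\,T^9\,\delta^{1/(1+\alpha)}\qquad\forall k\ge\frac{10^3\,T^8}{\alpha\,\varepsilon^{\alpha}}.\tag{7}$$

*Proof:* See Appendix I. ∎

The bound does not depend on $N$, on the inflexible demand or on the initial schedule. The proof only needs each device to be updated at least once per pass. It therefore also covers changing orders and several swaps per visit.

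### B. An Exponential Lower Bound

Fix an integer $m\ge25$ and an even integer $R\ge4$, and set

$$T=2(mR+1),\qquad K=10^8mR^2,\qquad z=\tfrac1{20}K^{-(R+1)/\alpha}.\tag{8}$$

Split $\mathscr T$ into groups $G_0,\dots,G_{R+1}$, with $|G_0|=T/2$, $|G_1|=\dots=|G_R|=m$ and $|G_{R+1}|=1$. There is one device, with rated power $1$ and window $\mathscr T$. For $t\in G_l$, let

$$u^0_t=\begin{cases}\frac12K^{-l/\alpha}&l\text{ odd},\\ 1-\frac12K^{-l/\alpha}&l\text{ even},\end{cases}\qquad d_t=1-u^0_t+z\,\mathbb 1_{G_{R+1}}(t).\tag{9}$$

The energy requirement is $\sum_tu_t^0$. Without the term $z$, the demand is flat and $u^0$ is an equilibrium. The instance thus describes a forecast change in one slot.

*Theorem 2:* Let $\alpha\in(0,1]$ and $\delta=0$. For the instance (8)–(9), $e(u^0)<z$, and every solution starting at $u^0$ satisfies

$$e(u(k))\ge z/3\qquad\forall k\le(m/12)^R.\tag{10}$$

*Proof:* See Appendix II. ∎

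The odd groups are nearly empty, so they are rarely chosen as sources. The even groups are nearly full, so they are rarely chosen as sinks. A swap drawing on the small slack of one group shifts the level of the preceding groups in the direction that the nearest of them is reluctant to follow. The index (5) makes the device flatten those groups again before it continues. The number of swaps is therefore multiplied at every level.

*Corollary 1:* Let $\delta=0$.

1) For $\alpha=1$ and arbitrarily large $T$, there is a one-device instance, with rational data of $O(T\log T)$ bits each, on which dividing the initial error by three takes more than $2^{(T-2)/48}$ swaps.

2) For each $\alpha\in(0,1]$ and $\eta>0$ there is a constant $C$ with the following property. For all small $\varepsilon$, some one-device instance with $T\le(\ln(1/\varepsilon))^C$ needs at least $\varepsilon^{-\alpha+\eta}$ passes to reach $e\le\varepsilon$.

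*Proof:* For the first claim, take $m=48$. For the second, take $m=R^s$ with a fixed integer $s\ge3$, and let $R$ be the largest even integer for which $z/3>\varepsilon$. As $\varepsilon\to0$,

$$\alpha\ln(1/\varepsilon)=(s+2+o(1))R\ln R,\qquad R\ln(m/12)=(s+o(1))R\ln R.$$

Thus (10) gives $\varepsilon^{-\alpha s/(s+2)+o(1)}$ passes, with $T\le(\ln(1/\varepsilon))^{s+1}$. It suffices to choose $s$ large. ∎

Hence the exponent of $\varepsilon$ in (7) cannot be lowered, even if $T^8$ is replaced by an arbitrary polynomial.

*Remark 1:* The example also never terminates. Every swap averages two demands, so all demands have the form $1+zq$ with $q$ a dyadic rational. The equilibrium level is $1+z/T$, and $T$ is not a power of two. This obstruction is known for gossip algorithms [19].

### C. The Effect of a Finite Signal Resolution

The second exponent in (7) is attained by ordinary rounding.

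*Theorem 3:* Let $\alpha\in(0,1]$, $0<\delta<4^{-1/\alpha}$, and let $N$ be odd. Suppose that the signal is the demand rounded to the nearest multiple of $\delta Q$. There are an instance with $N$ identical devices on three slots and an initial schedule whose unique solution is periodic and satisfies

$$e(u(k))\ge\tfrac23(\delta/4)^{1/(1+\alpha)}\qquad\forall k.\tag{11}$$

*Proof:* See Appendix III. ∎

In this example, rounding creates an apparent gap between two almost equal slots. Every device spends every update on that gap and never reduces a real peak in the third slot.

## V. Consequences for Implementation

For $\alpha=1$, the right-hand side of (11) is $\sqrt\delta/3$. With about two million devices of 10 kW, as in [1], a resolution of 1 MW can thus leave a permanent error of 47 MW. Corollary 1 shows that the scheme is not a polynomial-time algorithm. Since it counts the swaps of a single device, allowing several swaps per visit does not reduce the work.

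Both effects disappear if the exponent in (5) is chosen according to the required accuracy.

*Corollary 2:* Let $0<\delta\le1/3$ and $\alpha=1/\ln(1/\delta)$. Under Assumption 1, every solution satisfies $e(u(k))\le4000\,T^9\delta$ for all $k\ge3000\,T^8\ln(1/\delta)$.

*Proof:* Apply Theorem 1 with $\varepsilon=\delta$, using $\delta^{-\alpha}<3$ and $\delta^{1/(1+\alpha)}\le\delta^{1-\alpha}$. ∎

These are worst-case statements, and they do not contradict the fast convergence observed in [1]. The slow example needs a growing horizon and errors far below one device rating. The constants and the powers of $T$ have not been optimized.

## VI. Conclusions

Up to polynomial factors in the horizon, the scheme of [1] reaches accuracy $\varepsilon$ in $1/\varepsilon$ passes and has a square-root gain from signal errors to demand errors. Neither exponent can be improved, and a single device can need exponentially many swaps. Both exponents are set by the weight given to the slack in the selection index. The optimal dependence on $T$ remains open, as does the number of passes that $N$ equally rated devices need to come within one rating of equilibrium.

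## Appendix I: Proof of Theorem 1

Scale all powers so that $Q=1$. We may assume $\delta\le1$, since otherwise (7) is trivial. The *gap* of an update is $y=D_a-D_b$. If $\Delta>0$, then $\Delta\le y/2+\delta$.

**A potential that ignores small errors:** Let $\Lambda=\sum_{i=1}^{T-1}S_i$. Then

$$2\Lambda(D)=\sum_{s<t}|D_s-D_t|+(T-1)\sum_tD_t.$$

Moving $\Delta\in[0,y]$ across a gap $y$ lowers $\Lambda$ by at least $\min(\Delta,y-\Delta)$. Indeed, $|D_a-D_b|$ falls by twice this amount. For every other $t$, the sum $|D_a-D_t|+|D_b-D_t|$ does not increase, by convexity.

For $f=S_i$ or $f=\Lambda$, define $\tilde f(D)=\min f(D+v)$. The minimum is over $v_s=\sum_t\xi_{st}$, where $\xi$ is an antisymmetric matrix with $|\xi_{st}|\le\delta$. The function $\tilde f$ is convex and invariant under permutations. Since $|v_s|\le T\delta$,

$$S_i-T^2\delta\le\tilde S_i\le S_i,\qquad \Lambda-T^3\delta\le\tilde\Lambda\le\Lambda.\tag{12}$$

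Call an update *long* if $y\ge14T\delta$. Every other update has $\Delta\le8T\delta$.

*Lemma 1:* No update increases any $\tilde f$. A long update lowers $\tilde\Lambda$ by at least $\Delta/2$.

*Proof:* Let $\varphi(x)$ be the value of $\tilde f$ when $D_a$ and $D_b$ are replaced by their mean plus and minus $x$. This function is even and convex, hence nondecreasing in $|x|$.

At $x=0$, average a minimizing $\xi$ with its image under the exchange of $a$ and $b$. The result is a minimizer with $\xi_{ab}=0$. Resetting this entry to $-x$ shows that $\varphi(x)\le\varphi(0)$ for $|x|\le\delta$. So $\varphi$ is constant on $[-\delta,\delta]$. An update with $\Delta>0$ moves $x$ from $y/2$ to a point of $[-\delta,y/2]$, which proves the first claim.

For the second claim, keep the vector $v$ that was optimal before the update. In $D+v$, the gap between $a$ and $b$ is at least $y-2T\delta$. For a long update, $y-2T\delta\ge\frac32(y/2+\delta)\ge\frac32\Delta$. Hence $\Lambda(D+v)$ falls by at least $\Delta/2$. ∎

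*Lemma 2:* Consider $T^2+1$ consecutive passes starting from a demand $D$ with $L>0$, where $L$ is as in Proposition 1. Let $M$ be the decrease of $\tilde\Lambda$ over these passes. Then

$$\omega:=M+2T^3\delta\ \ge\ \frac{L^{1+\alpha}}{224\,T^4}.\tag{13}$$

*Proof:* **Drift of the signal.** Let $D'$ be any demand reached during these passes. Lemma 1 and (12) give

$$S_i(D')\le S_i(D)+T^2\delta,\qquad \Lambda(D')\ge\Lambda(D)-M-T^3\delta.$$

Thus $|S_i(D')-S_i(D)|\le\omega$ for all $i$, and every entry of $D'$ is within $2\omega$ of an entry of $D$. Moreover, every update has

$$\Delta\le\max(2M,8T\delta)\le2\omega.$$

Follow one slot, and attach to it at each step an entry of $D$ within distance $2\omega$, starting with its own. Consecutive attached entries differ by at most $6\omega$, and there are only $T$ entries. The slot therefore drifts by at most $6(T-1)\omega+2\omega$. Every signal consequently satisfies

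$$\|p-D\|_\infty\le7T\omega.\tag{14}$$

**A cut with a large gap.** As in analyses of averaging [14], we separate the sorted demands at a gap. Choose $i\in\{0,\dots,T\}$ maximizing $\ell_i-2Li(T-i)/T^2$. The maximum is at least $L/2$, so $0<i<T$ and $\ell_i\ge L/2$. Comparison with $i\pm1$ gives

$$2\ell_i-\ell_{i-1}-\ell_{i+1}\ge4L/T^2.$$

Since $S_i(D^*)$ is concave in $i$, the $i$-th and $(i+1)$-th largest entries of $D$ differ by at least $4L/T^2$. Let $A$ be the set of the $i$ highest slots. Then $D(A)-D^*(A)\ge\ell_i\ge L/2$.

At the start of the passes, define

$$\mu_j=\frac1T\min\Big\{\sum_{t\in A}u_{j,t},\ \sum_{t\in\mathscr A_j\setminus A}(P_j-u_{j,t})\Big\}\le P_j.$$

Device $j$ can remove at most $T\mu_j$ from $A$, so $\sum_j\mu_j\ge L/(2T)$. Put $\kappa=L/(4T)$, which is at most $1/2$. Call device $j$ *heavy* if $\mu_j\ge\kappa P_j$. As $\sum_jP_j=1$,

$$\sum_{j\text{ heavy}}\mu_j\ge L/(4T).\tag{15}$$

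Each heavy device has slots $c\in A$ and $c'\in\mathscr A_j\setminus A$ with $u_{j,c}\ge\mu_j$ and $P_j-u_{j,c'}\ge\mu_j$.

**Progress of a heavy device.** Set $y_0=(L/T^2)(\kappa/2)^\alpha$, and suppose for contradiction that $y_0>28T\omega$. By (14), $p_c-p_{c'}\ge2L/T^2$ throughout.

Consider an update of a heavy device that has so far moved less than $\mu_j/2$ in total. Both $u_{j,c}/P_j$ and $1-u_{j,c'}/P_j$ are still at least $\kappa/2$. The selected pair $(a,b)$ therefore has positive index. Comparing it with $(c,b)$ and $(a,c')$ in (5), and cancelling the common factor in each case, gives

$$p_a-p_b\ge(p_c-p_b)\Big(\frac{u_{j,c}}{P_j}\Big)^\alpha,\qquad p_a-p_b\ge(p_a-p_{c'})\Big(1-\frac{u_{j,c'}}{P_j}\Big)^\alpha.$$

The two differences on the right sum to at least $2L/T^2$, so $p_a-p_b\ge y_0$. This has three consequences:

- The update is long, since $y_0>56T^4\delta$.
- It empties $a$ or fills $b$, since $\Delta\le2\omega<y_0/2$.
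- Slot $a$ is strictly higher than slot $b$ in the starting demand $D$, by (14).

We claim that the device moves at least $\mu_j/2$ during these passes. Suppose not. Rank the slots by $r(t)\in\{1,\dots,T\}$ in increasing order of $D$. Call $t\in\mathscr A_j$ *low* if initially $u_{j,t}\le P_j/2$, and *high* otherwise. Since the device moves less than $P_j/2$, only low slots can be emptied and only high slots can be filled. Define

$$\Psi=\sum_{t\text{ low},\ u_{j,t}>0}r(t)+\sum_{t\text{ high},\ u_{j,t}<P_j}\big(T+1-r(t)\big).$$

Emptying $a$ removes the term $r(a)$ and adds at most the smaller term $r(b)$. Filling $b$ removes $T+1-r(b)$ and adds at most the smaller term $T+1-r(a)$. So every update of this device lowers $\Psi$ by at least one. This is impossible over $T^2+1$ updates, because $0\le\Psi\le T^2$.

Each heavy device thus moves at least $\mu_j/2$ through long updates. Lemma 1 and (15) give $M\ge L/(16T)$, which contradicts $M\le\omega<L/(28T^3)$. Hence $\omega\ge y_0/(28T)$, and (13) follows. ∎

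**The rate:** The quantity $W=\tilde\Lambda(D)-\Lambda(D^*)$ is nonincreasing. By (3) and (12),

$$W\le TL,\qquad e\le W+T^3\delta.$$

Let $B=448T^6$. If $W>0$ and $W^{1+\alpha}\ge2BT^3\delta$, Lemma 2 shows that the next $T^2+1$ passes lower $W$ by at least $W^{1+\alpha}/B$. While $W$ stays positive, they raise $W^{-\alpha}$ by at least $\alpha/B$, because $(1-x)^{-\alpha}\ge1+\alpha x$. After $\lceil B/(\alpha\varepsilon^\alpha)\rceil$ such blocks,

$$W\le\max\big\{\varepsilon,\ (896T^9\delta)^{1/(1+\alpha)}\big\}.$$

These blocks contain fewer than $10^3T^8/(\alpha\varepsilon^\alpha)$ passes. Since $\delta\le\delta^{1/(1+\alpha)}$, this proves (7).

## Appendix II: Proof of Theorem 2

Here a pass is one swap. Swap $k$ takes the state at time $k$ to the state at time $k+1$.

For $t\in G_l$, put $(\sigma(t),\rho(t))=(l,0)$ if $l$ is odd, and $(\sigma(t),\rho(t))=(0,l)$ if $l$ is even. The *class* of a swap from $a$ to $b$ is $\max\{\sigma(a),\rho(b)\}$. Fix a slot $o\in G_0$ and write $\lambda=D_o$.

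**Reduction to averaging:** By (6), all demands stay in $[1,1+z]$. There is only one device, so $|u_t-u_t^0|\le z$ at all times. Therefore

$$0.45\le u_tK^{\sigma(t)/\alpha}\le1,\qquad 0.45\le(1-u_t)K^{\rho(t)/\alpha}\le1.\tag{16}$$

All powers and headrooms are at least $9z$, so every swap replaces two demands by their average. The flat profile is feasible, so $D^*_t=1+z/T$ and $e(u^0)<z$.

A swap of class $l$ and gap $y$ has index at most $yK^{-l}$. Compare it with the pairs $(t,o)$ and $(o,t)$, using (16) and $0.45^{2\alpha}>1/5$. Such a swap can be selected only if

$$D_t-\lambda\le5yK^{\sigma(t)-l},\qquad \lambda-D_t\le5yK^{\rho(t)-l}\qquad\forall t.\tag{17}$$

**Phases:** A time is *$(l,\tau)$-settled* if $D_t\le\lambda+\tau$ whenever $\sigma(t)\le l$, and $D_t\ge\lambda-\tau$ whenever $\rho(t)\le l$. By (17), a swap of class $l\ge1$ and gap $y$ occurs at an $(l-1,5y/K)$-settled time.

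Put $\theta=m/(20T)$, which is at most $1/160$. For $0\le l\le R$, an interval $[k_0,k_1)$ is an *$l$-phase* if:

- swap $k_0$ has class $l+1$, and all its other swaps have class at most $l$;
- its amplitude $\beta=(-1)^l(\lambda(k_1)-\lambda(k_0))$ is positive;
- both $k_0$ and $k_1$ are $(l,\theta\beta)$-settled.

*Lemma 3:* For $1\le l\le R$, every $l$-phase contains at least $m/12$ disjoint $(l-1)$-phases.

*Proof:* Only averaging and (17) are used. Both are preserved when the demands change sign, sources and sinks are exchanged, and $\sigma$ and $\rho$ are exchanged. It is therefore enough to give the argument for even $l$.

Normalize $x_t=(D_t-\lambda(k_0))/\beta$, so that $x_o$ goes from $0$ to $1$. Gaps are measured in these units. Let $I=G_0\cup\dots\cup G_{l-1}$ and $G=G_l$. Let $O^+$ and $O^-$ be the unions of the odd and of the even groups with index above $l$. During the phase, no sink lies in $O^-$. After the first swap, no source lies in $O^+$.

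**Step 1: Monotone quantities.** Define

$$\underline x(k)=\min_{t\notin O^-}x_t(k),\qquad \overline x(k)=\max_{t\notin O^+}x_t(k).$$

The first is nondecreasing and at least $-\theta$. The second is nonincreasing after the first swap, and it is at least $1$ from then on, because $x_o(k_1)=1$.

A slot of $O^-$ starts at or below $\theta$ and never rises. After acting as a source it is at or above $-\theta$. It therefore loses at most $2\theta$ during the whole phase.

Every slot of $G$ must rise from at most $\theta$ to at least $1-\theta$, so it must be a sink. Let $s_1<s_2<\dots$ be the times in $(k_0,k_1)$ at which the sink is in $G$. These are exactly the swaps of class $l$ in the phase.

**Step 2: Size of the gaps.** Put $H=\overline x(s_1)$. From time $s_1$ on, all gaps are at most $H+\theta$. So each $s_i$ is $(l-1,\tau)$-settled with $\tau=5(H+\theta)/K$. In particular, all slots of $I\cup O^+$ are at least $H-2\tau$ at time $s_1$.

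Between $s_1$ and $k_1$:

- each slot of $I$ loses at least $H-2\tau-1-\theta$;
- each slot of $G$ gains at most $1+2\theta$;
- each slot of $O^+$ gains at most $2\tau$, since no sink ends above $H$;
- no slot of $O^-$ gains anything.

Total demand is conserved, so

$$|I|(H-1-\theta)\le m(1+2\theta)+2\tau T.$$

Since $|I|\ge T/2\ge4m$, this gives $H+\theta\le\frac54(1+2\theta)+20(H+\theta)/K$. Hence $H+\theta\le2$. By (8), $K\ge10^7T^2/m$, and so

$$\tau\le10/K\le10^{-6}m/T^2.\tag{18}$$

**Step 3: Few swaps of class $l$ occur early.** Let $s_1,\dots,s_q$ be those $s_i$ at which $\underline x\le1/2$. They form an initial segment by Step 1. Also $q\ge1$, since at least $m-1$ slots of $G$ have not been sinks before $s_1$.

At these times $x_o\ge\overline x-\tau\ge1-\tau$. Apply the second inequality in (17) to a slot attaining $\underline x$. The selected gap is then at least $(1/2-\tau)/5\ge1/11$.

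A swap of gap $y$ lowers $\sum_t(x_t-H)^2$ by $y^2/2$. Between $s_1$ and $k_1$, the term of a slot falls by at most $4$ in $G$, and by at most $4\tau^2$ in $I$. A slot of $O^+$ either is at or above $H$ and never moves, or has a term of at most $4\tau^2$. The terms of $O^-$ do not fall. Thus $q/242\le4m+4\tau^2T\le5m$, that is,

$$q\le1210\,m.\tag{19}$$

**Step 4: Many of these swaps start a phase.** At time $s_q$, at most one slot of $G$ is at or below $1/2$. Otherwise one such slot would remain so after swap $s_q$. It would have to be a sink later, at a time when $\underline x\le1/2$, contrary to the definition of $q$.

So the sum of $x$ over $G$ is at least $(m-1)/2-\theta$ at time $s_q$. At time $s_1$ it is at most $(m-1)\theta+2$. Let $\Gamma=\sum_{t\notin I}x_t$. By Step 1, and because $O^+$ loses nothing,

$$\Gamma(s_q)-\Gamma(s_1)\ge\frac m2-\frac52-2\theta T\ge0.3\,m.$$

Each increment $\Gamma(s_{i+1})-\Gamma(s_i)$ is at most $1+2\tau T\le2$, because $G$ gains only at swap $s_i$. By (19), the increments below $10^{-4}$ sum to less than $0.121\,m$. Hence at least $m/12$ increments are $10^{-4}$ or more.

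Take such an $i$. The average of $x$ over $I$ falls by at least $10^{-4}/T$ between $s_i$ and $s_{i+1}$. At both times it is within $\tau$ of $x_o$. By (18), $x_o$ falls by

$$\beta'\ge10^{-4}/T-2\tau\ge5\cdot10^{-5}/T,$$

and therefore $\theta\beta'\ge2.5\cdot10^{-6}m/T^2\ge\tau$. Swap $s_i$ has class $l$, and the following swaps before $s_{i+1}$ have smaller class. Thus $[s_i,s_{i+1})$ is an $(l-1)$-phase. ∎

**The outermost phase:** Let $t^\circ$ be the slot of $G_{R+1}$. Swap $0$ has source $t^\circ$ and class $R+1$. It leaves $t^\circ$ at $1+z/2$, which is the maximum demand. This slot does not move until it is a source again, at some time $k_1$. Until then,

$$e\ge z/2-z/T\ge z/3.$$

If there is no such time, (10) holds.

Otherwise, time $0$ is $(R,0)$-settled and time $k_1$ is $(R,5z/(2K))$-settled. At time $k_1$, the other $T-1$ slots have mean $1+z/(2(T-1))$. Hence

$$\beta=\lambda(k_1)-1\ge\frac z{2T}-\frac{5z}{2K}\ge\frac z{4T},\qquad\theta\beta\ge\frac{mz}{80T^2}\ge\frac{5z}{2K}.$$

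So $[0,k_1)$ is an $R$-phase. Every $0$-phase contains a swap, and Lemma 3 gives $k_1\ge(m/12)^R$. This proves (10).

## Appendix III: Proof of Theorem 3

**The instance:** Let $P_j=1$, so that $Q=N$ and the resolution is $r=\delta N$. Set

$$\mu=(\delta/4)^{1/(1+\alpha)},\qquad s=\min(1,r/2).$$

Then $N\mu^{1+\alpha}=r/4$ and $\mu^\alpha<1/4$, so $N\mu>r$. Choose an odd multiple $\theta$ of $r/2$ with $\theta\ge N/2$, and let $d=(\theta-N/2,\ \theta-N/2,\ \theta)$.

Every device has window $\{1,2,3\}$ and energy requirement $1+\mu$. Devices with odd index start at $\big(\frac{1+s}2,\frac{1-s}2,\mu\big)$. Devices with even index start with the first two entries exchanged. Since $N$ is odd, the initial demand is

$$(\theta+s/2,\ \theta-s/2,\ \theta+N\mu).$$

The schedule $(\frac12+\frac\mu3,\frac12+\frac\mu3,\frac\mu3)$ for all devices makes the demand flat. So $D^*_t=\theta+N\mu/3$, and $e\ge2\mu/3$ for as long as slot $3$ is unchanged.

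**The cycle:** Suppose that $\{a,b\}=\{1,2\}$, with $D_a=\theta+s/2$ and $D_b=\theta-s/2$. Suppose also that the device being updated has $u_{j,a}=1-u_{j,b}=(1+s)/2$. Rounding gives $p_a-p_b=r$, $p_3\ge p_a$ and $p_3-p_b\le N\mu+r$. With $h=(1+s)/2$,

$$\gamma_\alpha(3,a)\le\gamma_\alpha(3,b)\le(N\mu+r)\mu^\alpha h^\alpha<\frac r2h^\alpha\le\gamma_\alpha(a,b).$$

All remaining pairs have nonpositive index. The device therefore selects $(a,b)$ and moves $\min\{h,r/2\}=s$. This exchanges the first two entries of its schedule, and also the first two demands.

The hypothesis on the device holds throughout the first pass, because the initial schedules alternate. It holds again at each later visit, because $N$ is odd. The solution thus has period two, slot $3$ never changes, and (11) follows.
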